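\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\ }
\newcommand{\pf}{\medskip\noindent\emph{Proof.}\ }
\newcommand{\eop}{\hfill$\Box$\medskip}
\begin{document}

\title{\textbf{Classification of Linear Systems with a Continuous Choice of Sparsest Nonnegative Solutions and Its Application}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.} The $\ell_1$-method may find a sparsest nonnegative solution of a linear system even when there are several. We determine every pattern of nonuniqueness for which this can happen for all $K$-sparse data. Let $\N_K(A)$ be the span of the differences of $K$-sparse nonnegative vectors with the same image under $A$. We prove that a sparsest solution can be chosen continuously on $K$-sparse data, by any method, if and only if $\N_K(A)$ is a sum of non-overlapping blocks of two explicit kinds: single relations with at most one negative coefficient, and relation spaces of planar configurations. In particular, the matrices with unit columns for which $\ell_1$-minimization solves $\ell_0$-minimization for every right-hand side are built from four kinds of cores by direct sums and one splitting operation. The same list classifies the point sets with a unique full triangulation in every dimension. For compressed sensing, we show that equivalence of the two problems at order $K$ is exact recovery in a dictionary from this list, and that the lower bounds on the number of measurements for strong equivalence carry over to equivalence.

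\section{Introduction}

Let $A\in\R^{m\times n}$, and let $\|x\|_0$ be the size of the support of $x$. This paper is concerned with the $\ell_0$-problem
\begin{equation}\label{l0}
\min\{\|x\|_0:\ Ax=b,\ x\ge0\}
\end{equation}
and with its usual relaxation, the $\ell_1$-problem
\begin{equation}\label{l1}
\min\{\|x\|_1:\ Ax=b,\ x\ge0\}.
\end{equation}
Following Zhao [1], we call them \emph{equivalent} if (\ref{l1}) has a unique solution and this solution solves (\ref{l0}). They are \emph{strongly equivalent} if, in addition, (\ref{l0}) has no other solution. We say that $A$ has \emph{equivalence of order $K$} if the problems are equivalent for every $b$ in
\[
\Sigma_K=\{Ax:\ x\ge0,\ \|x\|_0\le K\}.
\]

The recovery of all $K$-sparse nonnegative vectors has been characterized by neighborliness [2], by null space conditions [3, 4], and by the range space property (RSP) of order $K$ [1]. All of these conditions force strong equivalence. For an individual vector, the uniqueness of the $\ell_1$-solution is also completely characterized [1, 5, 6]. Zhao [1] stressed that the $\ell_1$-method can succeed when (\ref{l0}) has several solutions, proposed this as an explanation of the gap between theory and experiment, and asked for a global condition for equivalence. The criteria just mentioned do not tell us what the additional matrices look like, or how many there are. This leads to the following questions.
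\begin{itemize}
\item[(a)] Which patterns of multiple sparse solutions are compatible with equivalence of order $K$?
\item[(b)] Can another method whose output depends continuously on $b$ handle more patterns?
\item[(c)] Can one list all matrices for which equivalence holds for every $b$?
\item[(d)] Can one save measurements by giving up strong equivalence?
\end{itemize}

We record the pattern of multiple solutions in the \emph{ambiguity space}
\[
\N_K(A)=\spn\{x-y:\ x,y\ge0,\ \|x\|_0,\|y\|_0\le K,\ Ax=Ay\},
\]
a subspace of the null space $\N(A)$. It is zero under the RSP of order $K$. Two kinds of ambiguity are easily seen to be harmless in isolation. One column, or the zero vector, may be a positive combination of other columns. Also, any number of columns may lie in one plane; Example 3.4 of [1] is of this kind. Our main result, Theorem 4.2, says that these are the only sources of ambiguity, and says exactly how they can be combined:

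\medskip\noindent\emph{A sparsest nonnegative solution can be chosen continuously on $\Sigma_K$ if and only if $\N_K(A)$ is a sum of simple and planar blocks with pairwise disjoint active sets.}\medskip

\noindent The blocks are described in Definition 3.1. The theorem holds for all $m$, $n$ and $K\ge2$, once zero columns and repeated rays have been removed. Every such space also occurs, up to column scaling, for a matrix on which the $\ell_1$-method succeeds. This answers (a), and answers (b) in the negative.

Theorem 4.4 answers (c). The matrices in question arise from single vectors, positive circuits, pinwheels and planar configurations by direct sums and splittings. They are also exactly the configurations with a unique full triangulation. For point sets in the affine plane these were listed by Dujmovi\'c, Eppstein, Suderman and Wood [7], in the form of planar visibility graphs. We know of no published classification in higher dimensions, and our proof does not use the planar one.

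The answer to (d) is essentially negative. Suppose that $A$ has equivalence of order $K$ and that no five columns lie in a plane. Then some submatrix with at least half of the columns has the RSP of order $K$ (Theorem 5.2). For signed vectors only planar ambiguity survives, and the lower bound of order $K\log(n/K)$ on the number of rows persists when the number of columns in a plane is bounded (Theorem 5.4 and Corollary 5.5).

Two ideas in the proof come from elsewhere. We study the extreme rays of a cone of linear relations, as Reid [8] did for the cone of curves of a toric variety. Lemma 3.4 below is analogous to his description of a fan near an extremal relation, and the smooth fans with disjoint primitive collections studied by Batyrev [9] are examples in our list. The sufficiency proof uses a least-element argument of the kind introduced by Cottle and Veinott [10] for Leontief matrices. The main new step is Lemma 3.6, which shows that two extreme relations can overlap only along a plane.

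Sect.~2 turns continuity into a geometric condition. Sect.~3 derives the block structure from this condition. Sect.~4 proves the converse and gives the explicit list. Sect.~5 treats compressed sensing, and Sect.~6 concludes.

\section{Continuous choices of sparsest nonnegative solutions}

The columns of $A$ are $a_1,\dots,a_n$, and we often name a column by its index. The coordinate vectors are $e_i$, and $x^+,x^-$ are the positive and negative parts of $x$. A \emph{plane} is a two-dimensional linear subspace. For an index set $S$ we put
\[
C(S)=\Big\{\sum_{i\in S}\lambda_ia_i:\lambda\ge0\Big\},\qquad
C^\circ(S)=\Big\{\sum_{i\in S}\lambda_ia_i:\lambda>0\Big\},
\]
both being $\{0\}$ for $S=\emptyset$. We write $S-i$ and $S+i$ for $S\setminus\{i\}$ and $S\cup\{i\}$, and call $S$ \emph{independent} if its columns are linearly independent.

\emph{Throughout, $K\ge2$ and $A$ is reduced: no column is zero, and no column is a positive multiple of another.} Nothing is lost by this. A sparsest solution uses at most one column from each ray, and the $\ell_1$-method uses only the longest ones.

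Let $w>0$. The \emph{weighted RSP} holds at $S$ if there is a $y$ with $y^Ta_i=w_i$ for $i\in S$ and $y^Ta_i<w_i$ for $i\notin S$. By [1, Theorem 2.7 and Remark 3.6], a feasible $x$ is the unique minimizer of $w^Tx$ subject to $Ax=b$, $x\ge0$ if and only if $\supp x$ is independent and satisfies the weighted RSP. The RSP of order $K$ is this range space condition with all $w_i=1$ for all $|S|\le K$. It is equivalent to the recovery of all $K$-sparse nonnegative vectors by (\ref{l1}) [1, Theorem 4.3].

\head{Definition 2.1} \emph{A continuous selection of order $K$ is a continuous map $\phi:\Sigma_K\to\R^n$ such that $\phi(b)$ solves (\ref{l0}) for each $b$. A set $S$ is irreducible if it is independent and $C(S)$ contains no column $a_i$ with $i\notin S$. A cell is an irreducible set of size at most $K$. The matrix $A$ is $K$-noncrossing if $C^\circ(S)\cap C^\circ(S')=\emptyset$ for all distinct cells $S,S'$.}\medskip

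Singletons are cells, and subsets of cells are cells.

\head{Lemma 2.2} \emph{If $b\in C(T)$, then there is an irreducible $S$ with $b\in C^\circ(S)$, $C(S)\subseteq C(T)$ and $|S|\le|T|$.}

\pf By Carath\'eodory's theorem there are independent sets $S$ with $b\in C^\circ(S)$ and $C(S)\subseteq C(T)$. They all satisfy $|S|\le|T|$. Choose one with $C(S)$ minimal under inclusion, and write $b=\sum_S\lambda_sa_s$. Suppose that $a_l=\sum_S\mu_sa_s$ with $\mu\ge0$ and $l\notin S$. Let $\rho=\min\{\lambda_s/\mu_s:\mu_s>0\}$ be attained at $s_0$. Then $b=\rho a_l+\sum_S(\lambda_s-\rho\mu_s)a_s$ is a nonnegative combination of the independent set $S-s_0+l$. The cone of this set lies in $C(S)$. It misses the extreme ray of $C(S)$ through $a_{s_0}$, because $A$ is reduced. This contradicts minimality. \eop

If $A$ is $K$-noncrossing, each $b\in\Sigma_K$ therefore lies in $C^\circ(S)$ for exactly one cell $S=S(b)$. Lemma 2.2 then gives the rule on which Sect.~3 rests:
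\begin{equation}\label{rule}
b\in C(T),\ |T|\le K\quad\Longrightarrow\quad a_i\in C(T)\ \text{ for all } i\in S(b).
\end{equation}

\head{Lemma 2.3} \emph{A continuous selection of order $K$ exists if and only if $A$ is $K$-noncrossing. It is then unique, and $\phi(b)$ is the solution with support $S(b)$.}

\pf Let $A$ be $K$-noncrossing, and define $\phi$ as stated. By Lemma 2.2, $\phi(b)$ is sparsest. The map is linear on the closed cone of each cell, and finitely many of these cover $\Sigma_K$. So $\phi$ is continuous.

Conversely, let $\phi$ be a continuous selection. Call a set $S$ of size at most $K$ \emph{selected} if $\phi(Ax)=x$ for all $x\ge0$ supported in $S$. Distinct selected sets have disjoint cones $C^\circ$, so it suffices to prove that every cell is selected.

First, every set $S=\supp\phi(b_0)$ is selected. It is independent, since $\phi(b_0)$ is sparsest. Hence $\{b\in C^\circ(S):\supp\phi(b)=S\}$ is closed in $C^\circ(S)$. This set is also open there: at nearby points the support contains $S$ by continuity, and has size at most $|S|$ by optimality. So it is all of $C^\circ(S)$, and continuity extends the conclusion to $C(S)$.

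Now let $S$ be a nonempty cell whose proper subsets are selected. Choose $b\in C^\circ(S)$ outside every subspace that is spanned by columns and does not contain $C(S)$. The selected set $S'=\supp\phi(b)$ then has the same span and the same size as $S$. The connected set $C^\circ(S')$ meets $C^\circ(S)$. It misses the relative boundary of $C(S)$, which is a union of cones $C^\circ$ of smaller selected sets. Thus $C(S')\subseteq C(S)$, and irreducibility gives $S'=S$. Induction on $|S|$ completes the proof. \eop

\head{Lemma 2.4} \emph{If $A$ has equivalence of order $K$, possibly after positive column scaling, then $A$ is $K$-noncrossing, and the $\ell_1$-solution for $b\in\Sigma_K$ has support $S(b)$.}

\pf Let $S$ be the support of the $\ell_1$-solution for some $b\in\Sigma_K$. Then $S$ is independent and $|S|\le K$. The RSP at $S$ certifies that every $x\ge0$ supported in $S$ is optimal for $Ax$, and by hypothesis it is the only optimal solution. So the solution map is linear on finitely many closed cones covering $\Sigma_K$. It is a continuous selection, and Lemma 2.3 applies. \eop

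\head{Example 2.5} Take the columns $e_1$, $e_2$, $e_3$, $e_1+e_2$, $e_2+e_3$ in $\R^3$. The vector $(1,1,1)^T=(e_1+e_2)+e_3=e_1+(e_2+e_3)$ lies in the open cones of two cells. So there is no continuous selection of order 2. The relations defining the last two columns both use $e_2$, but they do not lie in one plane. We show next that overlaps of this sort are the obstruction in general.

\section{Structure of the ambiguity space}

A \emph{merge} is a nonzero $z\in\N(A)$ with at most one negative entry. Its \emph{source} is $T(z)=\{i:z_i>0\}$. Its \emph{target}, if it has one, is the index of the negative entry. Since $A$ is reduced, $|T(z)|\ge2$. For every merge $z$ and every convex cone $C$, the triangle inequality gives
\begin{equation}\label{ineq}
\sum_iz_i\|a_i\|_2>0,\qquad \sum_iz_i\operatorname{dist}(a_i,C)\ge0 .
\end{equation}

\head{Definition 3.1} \emph{A simple block is a line $\R z$, where $z$ is a merge. Its active set is $T(z)$.}

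\emph{A planar block is a subspace of $\N(A)$ of the form}
\[
\Big\{\sum_{s=1}^rc_sf_s:\ \sum_{s=1}^rc_sq_s=0\Big\}.
\]
\emph{Here $q_1,\dots,q_r$ are nonzero vectors on distinct rays that span a plane, $f_1,\dots,f_r\in\R^n$ are nonzero nonnegative vectors with disjoint supports, and $f_s$ is a coordinate vector whenever $q_s$ lies in the cone of the other $q_t$. Its active set is $\bigcup_s\supp f_s$.}

\emph{A subspace of $\N(A)$ is tame if it is a (possibly empty) sum of blocks whose active sets are pairwise disjoint.}\medskip

There is no restriction on the targets of the simple blocks. They may coincide, and they may lie in the active sets of other blocks.

\emph{In Lemmas 3.2--3.7, $A$ is $K$-noncrossing.} Let $M_K$ be the convex cone generated by the merges with $|T(z)|\le K$. It is finitely generated, since there are finitely many sign patterns, and it is pointed by (\ref{ineq}). We choose one merge on each extreme ray and call these the \emph{extreme merges}.

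\head{Lemma 3.2} \emph{If $x\ge0$ and $\|x\|_0\le K$, then $x-\phi(Ax)\in M_K$. Consequently the extreme merges span $\N_K(A)$.}

\pf Let $T=\supp x$ and $y=\phi(Ax)$. By (\ref{rule}), for each $j\in\supp y$ there is a $\pi_j\ge0$ supported in $T$ with $A\pi_j=a_j$. If $T$ is independent, then $x=\sum_jy_j\pi_j$, so $x-y=\sum_jy_j(\pi_j-e_j)\in M_K$. In general, $x$ is a convex combination of vertices of $\{x'\ge0:Ax'=Ax,\ \supp x'\subseteq T\}$ plus a nonnegative null vector supported in $T$. The vertices have independent supports, and that null vector is in $M_K$. This proves the first assertion, and with it $\N_K(A)\subseteq\spn M_K$. The reverse inclusion follows by writing $z=z^+-z^-$. \eop

\head{Lemma 3.3} \emph{Let $z$ be an extreme merge with source $T$.}

(i) \emph{Every merge with source contained in $T$ is a multiple of $z$.}

(ii) \emph{Every proper subset of $T$ is a cell.}

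(iii) \emph{If $z$ has a target $j$, then $T$ is independent and the columns in $C(T)$ are exactly those of $T+j$. Moreover, $T-t+j$ is a cell for each $t\in T$.}

\noindent\emph{Conversely, a merge with source $T$ and target $j$ spans an extreme ray of $M_K$ if $|T|\le K$, $T$ is independent, and the columns in $C(T)$ are those of $T+j$.}

\pf (i) Let $T(z')\subseteq T$ and $\rho=\min_{t\in T(z')}z_t/z'_t$. The vector $z-\rho z'$ has at most one negative entry. Its positive support omits an element of $T$ and gains at most the target of $z'$. So it lies in $M_K$, and extremality gives (i).

(ii), (iii) If $u\in\N(A)$ is supported in $T$, then $z\pm\varepsilon u\in M_K$ for small $\varepsilon$, so $u$ is a multiple of $z$. Hence the proper subsets of $T$ are independent, and so is $T$ when $z$ has a target. If $a_l\in C(T_0)$ with $T_0\subseteq T$ and $l\notin T_0$, then there is a merge with source in $T_0$ and target $l$. By (i), $T_0=T$ and $l$ is the target of $z$. Finally, $T-t+j$ is independent, and its cone lies in $C(T)$ and misses $a_t$.

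For the converse, write $z$ as a sum of merges. Apply the second inequality in (\ref{ineq}) with $C=C(T)$. It is an equality for $z$, and hence for each summand. So the summands with target in $T+j$ are supported in $T+j$. The sum $u$ of the remaining summands is therefore supported in $T+j$ too, and it is nonnegative there. As $C(T)$ is pointed, $u=0$. By the first inequality in (\ref{ineq}), there are no remaining summands. All null vectors supported in $T+j$ are multiples of $z$, which proves the claim. \eop

Call $k\ne j$ a \emph{neighbor} of $j$ if $\{j,k\}$ is a cell. An open half-plane bounded by $\R a_j$ that contains a column contains exactly one neighbor of $j$, namely the column making the least angle with $a_j$. For $a_p\notin\R a_j$, let $\nu_j(p)$ be the neighbor in the half-plane of $a_p$. With $k=\nu_j(p)$ we have $a_p=\alpha a_k-\beta a_j$, where $\alpha>0$ and $\beta\ge0$.

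For an extreme merge with source $T$ and target $j$, we write
\[
a_j=\sum_{t\in T}\lambda_ta_t\quad(\lambda>0),\qquad V=\spn\{a_t:t\in T\},\qquad H_t=\R a_j+\R_{>0}\,a_t\quad(t\in T).
\]
Every $t\in T$ is a neighbor of $j$. Since $T$ is independent,
\begin{equation}\label{mod}
\sum_{t\in T}c_ta_t\in\R a_j\quad\Longrightarrow\quad c\in\R\lambda .
\end{equation}

\head{Lemma 3.4} \emph{With this notation the following hold.}

(a) \emph{Every neighbor of $j$ in $V$ belongs to $T$. So every column in $V\setminus\R a_j$ lies in some $H_t$.}

(b) \emph{If $|T|\ge3$, at most one of the $H_t$ contains more than one column.}

(c) \emph{If $k\notin T$ is a neighbor of $j$, then $T-t+k$ is a cell for every $t\in T$.}

(d) \emph{If $a_q\notin V$ and $a_p-\gamma a_q\in V$ with $\gamma>0$, then $\nu_j(p)=\nu_j(q)$. In particular $a_p\in\spn\{a_j,a_q\}$.}

\pf (a) Let $k$ be a neighbor with $a_k\in V$. For small $\varepsilon>0$, the vector $a_j+\varepsilon a_k$ lies in $C(T)$, and its cell is $\{j,k\}$. By (\ref{rule}), $a_k\in C(T)$, so $k\in T$.

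(b) Suppose that $H_s$ and $H_t$, $s\ne t$, each contain two columns. Suitable positive multiples $p,p'\in H_s$ and $q,q'\in H_t$ of these columns satisfy $p-p'=q-q'=a_j$. Put $b=p+q'=p'+q$. The vectors $a_j,a_s,a_t$ are independent, so the planes spanned by $p,q'$ and by $p',q$ meet only in $\R b$. By (\ref{rule}), the ray of $b$ contains a column. By (a), there are then $c_s,c_t>0$, $c\ge0$ and $r\in T$ with $c_sa_s+c_ta_t-ca_r\in\R a_j$. The coefficient vector is positive at $s$ or at $t$, and is nonpositive at any third element of $T$. This contradicts (\ref{mod}).

For (c) and (d) we first prove the following claim: \emph{if $k$ is a neighbor of $j$, $a_k\notin V$, and $a_p=\gamma a_k+\sum_T\mu_ta_t$ with $\gamma>0$, then $\mu\le0$.} Otherwise $\rho=\max_t\mu_t/\lambda_t$ is positive, and is attained at some $t_0$. Then
\[
\gamma a_k+\rho a_j=a_p+\sum_{t\in T}(\rho\lambda_t-\mu_t)a_t\in C(T-t_0+p).
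\]
By (\ref{rule}), $a_j\in C(T-t_0+p)$. Since $a_p\notin V$, this gives $a_j\in C(T-t_0)$, which is false.

(c) By (a), $a_k\notin V$, so $T-t+k$ is independent. A column in its cone either lies in the cone of the cell $T-t$, or has the form in the claim with $\mu\ge0$. In the second case $\mu=0$, and the column is $a_k$.

(d) The neighbors $\nu_j(p)$ and $\nu_j(q)$ lie outside $V$ and are positive multiples of each other modulo $V$. The claim, applied in both directions, gives $\mu=0$. So they coincide. \eop

Two distinct extreme merges \emph{overlap} if their sources meet. In the next two lemmas $z$ and $z'$ overlap, and primed symbols refer to $z'$. By Lemma 3.3(i), both $T\setminus T'$ and $T'\setminus T$ are nonempty.

\head{Lemma 3.5} \emph{Both $z$ and $z'$ have targets. These satisfy $j\ne j'$, $j\notin T'$ and $j'\notin T$.}

\pf Let $\rho=\max_{t\in T}z'_t/z_t>0$ be attained at $t_0$, and put $u=\rho z-z'$. Then
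\[
\supp u^+\subseteq T-t_0+j',\qquad \supp u^-\subseteq(T'\setminus T)+j,
\]
where a target that does not exist is omitted. Suppose that $z$ has no target, or $j\in T'$, or $j=j'$. By Lemma 3.3 for $z'$, the second set is a cell. So $u^-=\phi(Au^+)$, and $u\in M_K$ by Lemma 3.2. Now $\rho z=u+z'$ contradicts extremality. The other assertions follow by symmetry. \eop

\head{Lemma 3.6} \emph{There are $k\in T$ and $k'\in T'$ such that $a_j,a_{j'},a_k,a_{k'}$ lie in one plane $\Pi$, each of $H_k$ and $H'_{k'}$ contains at least two columns, and one of the following holds:}

(I) \emph{$T\cap T'=\{k\}=\{k'\}$, the set $\{j,j'\}$ is independent, and $a_k\in C^\circ(\{j,j'\})$;}

(II) \emph{$T\setminus T'=\{k\}$, $T'\setminus T=\{k'\}$, and $j,j',k,k'$ are distinct.}

\pf If $a_j,a_{j'}$ are independent, let $\Pi$ be their span, $k=\nu_j(j')$ and $k'=\nu_{j'}(j)$. Then $a_{j'}=\alpha a_k-\beta a_j$ with $\alpha>0$, $\beta\ge0$. Otherwise $a_j$ and $a_{j'}$ point in opposite directions, and we use the same formula with $\alpha=0$, omitting all terms in $k$.

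Suppose first that $a_j,a_{j'}$ are independent and $T\cap T'=\{k\}$. Then $k\ne j'$, so $a_k\in C^\circ(\{j,j'\})$. As $k$ is a neighbor of $j'$, we have $k=k'$. The half-plane $H_k$ contains $a_k$ and $a_{j'}$, and $H'_{k'}$ contains $a_k$ and $a_j$. So (I) holds. The case $T\cap T'=\{k'\}$ is symmetric. We exclude these two cases from now on and prove (II). Put $R=T'\setminus T$.

\emph{Step 1. For every $t\in T\setminus T'$,}
\begin{equation}\label{step}
a_t=\theta a_j+\sum_{r\in R}v_ra_r\qquad\text{for some }\theta>0,\ v\ge0 .
\end{equation}
Extend $\lambda'$ by zero outside $T'$. For $s\in T$ put $\mu_s=\lambda'_s-\alpha$ if $s=k$, and $\mu_s=\lambda'_s$ otherwise. By the exclusion just made, some $\mu_s$ is positive. Let $\rho=\max_T\mu_s/\lambda_s>0$ be attained at $s_0$. Let $\bar\alpha=\alpha$ if $k\notin T$, and $\bar\alpha=0$ otherwise. The two expressions for $a_{j'}$ give
\[
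(\beta+\rho)a_j+\sum_{r\in R}\lambda'_ra_r=\bar\alpha a_k+\sum_{s\in T}(\rho\lambda_s-\mu_s)a_s .
\]
The right side is a nonnegative combination of $T-s_0$, or of $T-s_0+k$ if $\bar\alpha>0$. This set is a cell by Lemma 3.3(ii) or Lemma 3.4(c). The coefficient of $a_t$ is positive, because $\mu_t\le0$. The left side lies in $C(R+j)$, and $|R+j|\le K$. So (\ref{rule}) gives $a_t\in C(R+j)$. Since $R$ is a cell and $t\notin R$, we get $\theta>0$.

\emph{Step 2. The independent case.} We show that $a_t\in\Pi$ for each $t\in T\setminus T'$. If $a_j\notin V'$, this follows from (\ref{step}) and Lemma 3.4(d) for $z'$.

Let $a_j\in V'$. Then $k'\in T'$ by Lemma 3.4(a), and $a_t\in V'$ by (\ref{step}). Modulo $\R a_{j'}$ we have $a_j\equiv c\,a_{k'}$ with $c>0$. By Lemma 3.4(a) we also have $a_t\equiv c'a_l$ with $l\in T'$ and $c'\ge0$. Now (\ref{step}) and (\ref{mod}) give
\[
\theta c\,e_{k'}+\sum_{r\in R}v_re_r-c'e_l=\tau\lambda'
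\]
for some real $\tau$. There is an $i\in T\cap T'$ other than $k'$, and coordinate $i$ shows that $\tau\le0$. Coordinate $k'$ then forces $l=k'$. Hence $a_t\in\spn\{a_{j'},a_{k'}\}=\Pi$.

Since $a_j$ and $a_t$ are independent, $\Pi\subseteq V$, and so $k\in T$ by Lemma 3.4(a). If some $t\in T\setminus T'$ differed from $k$, then $a_j\in\spn\{a_k,a_t\}$. This would give $T=\{k,t\}$ and $T\cap T'=\{k\}$, which was excluded. Thus $T\setminus T'=\{k\}$, and by symmetry $T'\setminus T=\{k'\}$. The four indices are distinct by Lemma 3.5. Also $a_k,a_{j'}\in H_k$ and $a_{k'},a_j\in H'_{k'}$.

\emph{Step 3. The opposite case.} Here $\R a_j=\R a_{j'}\subseteq V'$. Let $t\in T\setminus T'$. By (\ref{step}), $a_t\in V'$, so $H_t=H'_{t'}$ for some $t'\in T'$. The only neighbor of $j$ in $H_t$ is $t$, so $t'\notin T$. In particular, $H_t$ contains two columns. If $|T|\ge3$, Lemma 3.4(b) shows that there is only one such $t$. If $|T|=2$, this is automatic. So $T\setminus T'=\{t\}$, and by symmetry $T'\setminus T=\{t'\}$. Take $k=t$, $k'=t'$ and $\Pi=\spn\{a_j,a_t\}$. Distinctness again follows from Lemma 3.5. \eop

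Say that an extreme merge with a target is \emph{attached} to the plane $\spn\{a_j,a_k\}$, where $k\in T$, if $|T|=2$ or $H_k$ contains more than one column. By Lemma 3.4(b), it is attached to at most one plane. By Lemma 3.6, overlapping merges are attached to the same plane. Call a plane \emph{critical} if two overlapping merges are attached to it.

\head{Lemma 3.7} \emph{Let $E$ be the set of extreme merges attached to a critical plane $\Pi$. Then $\spn E$ is a planar block with active set $\bigcup_{z\in E}T(z)$.}

\pf Let $P$ be the set of columns in $\Pi$, and $r=|P|$. Members of $E$ with $|T|=2$ are supported in $P$. Call the other members \emph{ends}. After scaling, an end has the form
\[
z=\lambda_ke_k+f-e_j,\qquad j,k\in P,\quad f\ge0,\quad F:=\supp f=T-k .
\]
Put $u=Af\in\Pi$. No column of $F$ lies in $\Pi$, since otherwise $a_j$ would be spanned by two columns of $T$. For $\varepsilon>0$, the cells of $u$ and $a_j+\varepsilon u$ are $F$ and $F+j$. Every point of $C(P)$ lies in the cone of at most two columns of $P$. So (\ref{rule}) gives
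\begin{equation}\label{out}
u\notin C(P),\qquad a_j+\varepsilon u\notin C(P)\quad(\varepsilon>0).
\end{equation}

We claim that $P$ can be listed in angular order as $p_1,\dots,p_r$ so that, for $2\le s\le r-1$, the angle from $p_{s-1}$ through $p_s$ to $p_{s+1}$ is less than $\pi$.

If $C(P)\ne\Pi$, then $C(P)$ is a sector of angle at most $\pi$, and we list $P$ from one side to the other. The claim is clear for $r\ge4$. Otherwise case (I) of Lemma 3.6 holds, $r=3$, and the angle of the sector is less than $\pi$.

If $C(P)=\Pi$, there are no ends, by (\ref{out}). The source of each member of $E$ is then the pair of columns cyclically adjacent to its target. We cannot have $r=3$, since $C(P)$ would be the pointed cone of a source. We cannot have $r=4$, since any two such pairs would be equal or disjoint. So $r\ge5$. Call a column bad if the two angular gaps beside it add up to at least $\pi$. Two nonadjacent bad columns would use up the angle $2\pi$ in four gaps. So there are at most two bad columns, and if there are two they are adjacent. We number $P$ so that the bad columns are among $p_1,p_r$. This proves the claim.

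By the converse part of Lemma 3.3, each $s$ with $2\le s\le r-1$ gives a member of $E$ with source $\{p_{s-1},p_{s+1}\}$ and target $p_s$. These $r-2$ merges are linearly independent. Their sources cover $P$ when $r\ge4$. When $r=3$, the remaining column $p_2$ lies in the sources of the overlapping pair. So in all cases the sources of $E$ cover $P$.

By (\ref{out}), the target of an end is on the boundary of $C(P)$. Thus $(j,k)$ is $(p_1,p_2)$ or $(p_r,p_{r-1})$, and Lemma 3.5 shows that there are at most two ends. Suppose that there are two, with data $f,F,u$ and $f',F',u'$.

If $F$ meets $F'$, then case (II) of Lemma 3.6 holds, so $F=F'$. The span of the columns of $F$ meets $\Pi$ in a line, since it does not contain $a_k$. Hence $f'$ is a positive multiple of $f$. We discard $f'$ and $u'$ in this case.

If $F\cap F'=\emptyset$, then $u$ is not in the cone generated by $P$ and $u'$. Indeed, otherwise (\ref{out}) gives $u\in C(F'+p)$ for some $p\in P$, and (\ref{rule}) puts the columns of $F$ in $V'$. But by Lemma 3.4(a) and (b), every column in $V'$ belongs to $P$ or $F'$. The same holds with the two ends exchanged.

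Now take for the $q_s$ the columns of $P$ and the retained vectors $u$. Take for the $f_s$ the vectors $e_p$, $p\in P$, and the retained vectors $f$. We have checked that these data define a planar block with the stated active set. It contains $E$. If $h$ vectors $u$ were retained, its dimension is $r+h-2$. The $r-2$ merges above and the $h$ retained ends are linearly independent, so the block equals $\spn E$. \eop

These lemmas give the main result of this section.

\head{Theorem 3.8} \emph{If $A$ is $K$-noncrossing, then $\N_K(A)$ is tame.}

\pf Take the planar block of each critical plane, and the simple block of each extreme merge not attached to a critical plane. By Lemmas 3.2 and 3.7, their sum is $\N_K(A)$. If the active sets of two of these blocks met, two extreme merges assigned to different blocks would overlap. But overlapping merges are attached to the same critical plane. \eop

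\section{Classification of the matrices}

For the converse we show that a solution with irreducible support can be reached from any other solution by merges.

\head{Lemma 4.1} \emph{Let $D$ be a reduced matrix with tame null space. Let $x,y\ge0$ and $Dx=Dy$, and suppose that $\supp x$ is irreducible for $D$. Then $y-x$ lies in the cone $M$ generated by all merges of $D$.}

\pf We claim that every $u\in\N(D)$ can be written as
\begin{equation}\label{gh}
u=g-h,\qquad g,h\in M,\qquad \min(g_i,h_i)\le0\ \text{ for all } i .
\end{equation}
It suffices to do this within each block, with the positive entries of $g$ and $h$ confined to its active set. The active sets are disjoint, so the decompositions can then be added.

For $u=tz$ in a simple block, take $g=t^+z$ and $h=t^-z$. For a planar block, the matrix $Q=(q_1,\dots,q_r)$ is $r$-noncrossing, because its two-element cells are pairs of adjacent rays. Let $Qc=0$, and let $v$ be the solution selected for $Qc^+=Qc^-$. By Lemma 3.2, $c=(c^+-v)-(c^--v)$ is a decomposition (\ref{gh}) for $Q$. The map $c\mapsto\sum_sc_sf_s$ preserves the sign condition. It sends merges of $Q$ to merges of $D$: if $s$ is a target, then $q_s$ is in the cone of the others, so $f_s$ is a coordinate vector. This proves the claim.

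Apply (\ref{gh}) to $u=x-y$, and put $v=x-g=y-h$. The sign condition gives $v\ge0$. Let $S=\supp x$, and let $\delta_i$ be the distance of the $i$th column of $D$ from the cone of the columns in $S$. By (\ref{ineq}), $\delta^Tv\le\delta^Tx=0$. Since $S$ is irreducible, $v$ is supported in $S$, and hence $v=x$. So $y-x=h\in M$. \eop

We can now state the main theorem.

\head{Theorem 4.2} \emph{For a reduced matrix $A$ and any $K\ge2$, the following are equivalent.}

(i) \emph{There is a continuous selection of sparsest nonnegative solutions on $\Sigma_K$.}

(ii) \emph{$\N_K(A)$ is tame.}

(iii) \emph{There is a tame subspace $N$ with $\N_K(A)\subseteq N\subseteq\N(A)$.}

\noindent\emph{In particular, equivalence of order $K$ implies that $\N_K(A)$ is tame.}

\pf Lemma 2.3 and Theorem 3.8 show that (i) implies (ii), which implies (iii). Assume (iii), and choose $D$ with $\N(D)=N$. Every relation among the columns of $D$ holds for $A$. So $D$ is reduced, and cells of $A$ are irreducible for $D$. Let $x,y\ge0$ be supported on cells of $A$, with $Ax=Ay$. Then $Dx=Dy$, and by Lemma 4.1 both $y-x$ and $x-y$ lie in $M$. By (\ref{ineq}), $x=y$. Thus $A$ is $K$-noncrossing, and Lemma 2.3 gives (i). The last assertion follows from Lemma 2.4. \eop

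We next list the matrices whose whole null space is tame. We identify matrices that have the same null space after permuting and positively scaling the columns. A \emph{core} is a matrix of one of four kinds.
\begin{itemize}
\item A \emph{single vector}.
\item A \emph{positive circuit}: the null space is spanned by one positive vector.
\item A \emph{pinwheel}: the columns are partitioned into sets $T_1,\dots,T_r$, $r\ge2$, and the null space is spanned by $r$ merges. The $s$th has source $T_s$ and target in $T_{s+1}$, where $T_{r+1}=T_1$.
\item A \emph{planar core}: the null space is one planar block, and every column is active.
\end{itemize}
To \emph{split} a column $a_j$ is to keep it and append $r\ge2$ new columns with sum $a_j$, subject to no further relation. This raises the rank by $r-1$. A \emph{direct sum} is a block diagonal matrix.

\head{Lemma 4.3} \emph{A reduced matrix has a tame null space if and only if it arises from a direct sum of cores by a sequence of splittings.}

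\pf Cores have tame null spaces, and direct sums preserve this. A splitting adds a simple block whose active set consists of the new columns.

Conversely, fix a block decomposition of $\N(A)$, and let $\mathcal L$ be the set of its simple blocks that have a target. Suppose that the source $T$ of some member of $\mathcal L$ contains no target of another member. Then all other blocks vanish on $T$. So $A$ arises by a splitting from the matrix with $T$ deleted, whose null space is the sum of the other blocks. We conclude by induction on $n$.

Otherwise the source of each member of $\mathcal L$ contains the target of another. The sources are disjoint and each member has one target. So the rule that sends a member to the member containing its target is a permutation of $\mathcal L$. Its cycles are pinwheels. They are supported on sets disjoint from one another and from the remaining blocks, which are positive circuits and planar cores. The columns in no active set are single vectors. \eop

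A \emph{triangulation} of $A$ is a family of independent sets, closed under taking subsets, whose cones $C^\circ$ partition the cone of all columns. It is \emph{full} if it contains every singleton. For generic $w>0$, the independent sets satisfying the weighted RSP form a triangulation; see [11]. We call such triangulations \emph{regular}.

\head{Theorem 4.4} \emph{For a reduced matrix $A$, the following are equivalent.}

(i) \emph{After the columns are scaled to unit Euclidean length, (\ref{l0}) and (\ref{l1}) are equivalent for every feasible $b$.}

(ii) \emph{A sparsest nonnegative solution can be chosen continuously over all feasible $b$.}

(iii) \emph{$A$ arises from a direct sum of cores by splittings.}

(iv) \emph{$A$ has exactly one full triangulation.}

(v) \emph{$A$ has exactly one regular full triangulation.}

\pf Take $K=\max(n,2)$. Then $\N_K(A)=\N(A)$, and all irreducible sets are cells. Theorem 4.2 and Lemma 4.3 show that (ii) and (iii) are equivalent. By Lemma 2.4, (i) implies (ii).

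Assume (iii), with unit columns. By Lemma 2.2, each feasible $b$ has a sparsest solution $x$ with irreducible support. By Lemma 4.1 and (\ref{ineq}), every other solution $y\ge0$ satisfies $\|y\|_1>\|x\|_1$. So (i) holds.

Next, every irreducible set $S$ belongs to a regular full triangulation. To see this, put $w_i=\operatorname{dist}(a_i,C(S))+\varepsilon\|a_i\|_2$. Choose $y_0$ with $y_0^Ta_i=\|a_i\|_2$ for $i\in S$. For small $\varepsilon>0$, the vector $\varepsilon y_0$ certifies the weighted RSP at $S$. At a singleton $\{j\}$ it is certified by $\varepsilon a_j/\|a_j\|_2$ plus a subgradient of $\operatorname{dist}(\cdot,C(S))$ at $a_j$. The weighted RSP at an independent set is an open condition on $w$, so we may perturb $w$ to be generic.

It follows that (iv) implies (v). It also follows that under (v) all irreducible sets lie in one triangulation, so that (ii) holds by Lemma 2.3. Finally, assume (ii). The cones $C^\circ$ of the irreducible sets then partition the cone of all columns. Every member of a full triangulation is irreducible, so a full triangulation must consist of all irreducible sets. This gives (iv). \eop

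Suppose that $A$ has a continuous selection of order $K$, and choose $D$ with $\N(D)=\N_K(A)$. Then $\N_K(D)=\N_K(A)$, and $D$ satisfies (i). So every pattern of ambiguity that some continuous method can handle is handled by the $\ell_1$-method on a suitably scaled matrix with that pattern. Questions (a)--(c) are thereby answered.

\head{Example 4.5} Let $Z$ be the cyclic shift on $\R^m$, $m\ge3$, and let $A=[I,\ 2I-Z]$. For $m=3$,
\[
A=\left(\begin{array}{rrrrrr}1&0&0&2&0&-1\\0&1&0&-1&2&0\\0&0&1&0&-1&2\end{array}\right).
\]
The relations $e_{s+1}+(2e_s-e_{s+1})=2e_s$ have disjoint sources and span the null space, so $A$ is a pinwheel. After the columns are normalized, the $\ell_1$-method solves (\ref{l0}) for every feasible $b$. Yet strong equivalence already fails at order 2, since
\[
3e_1-e_2=e_1+(2e_1-e_2)=\tfrac12e_2+\tfrac32(2e_1-e_2).
\]

\head{Remark 4.6} Applied to the columns $(p_i,1)$, Theorem 4.4 lists the finite point sets $\{p_i\}\subset\R^d$ that have only one triangulation using all the points. The six-point configuration that is exceptional in the planar list [7] is a pinwheel with three sources of size two.

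There is also a toric reading. The movable cone of a projective $\mathbb Q$-factorial toric variety is subdivided into the nef cones of the projective simplicial fans with the same rays [12, Sect.~15.1]. So its nef and movable cones coincide exactly when the matrix of ray generators satisfies (iii). Fujino and Sato [13] treated the stronger condition that the nef and pseudo-effective cones coincide, which leads to direct sums of positive circuits.

\section{Application to compressed sensing}

We now compare equivalence with strong equivalence at a fixed order, first for nonnegative vectors and then for signed ones.

\subsection{Sparse nonnegative vectors}

Let $D$ be a dictionary and $B$ a sensing matrix. We say that $B$ \emph{recovers the signal} $s=Dx_0$ if every minimizer $x$ of $\|x\|_1$ subject to $BDx=Bs$, $x\ge0$, satisfies $Dx=s$. This is the nonnegative form of the $\ell_1$-synthesis method; see [14]. The next result describes equivalence of order $K$ globally as exact recovery of signals.

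\head{Theorem 5.1} \emph{$A$ has equivalence of order $K$ if and only if $A=BD$, where}

(i) \emph{$D$ arises from a direct sum of cores by splittings, and $D^T$ has the RSP of order 1;}

(ii) \emph{$B$ recovers every signal $Dx_0$ with $x_0\ge0$ and $\|x_0\|_0\le K$.}

\noindent\emph{One may take $\N(D)=\N_K(A)$.}

\pf Let $A$ have equivalence of order $K$, and choose $D$ with $\N(D)=\N_K(A)$. Then $A=BD$ for some $B$, and $D$ has the stated form by Theorem 4.2 and Lemma 4.3. Every 1-sparse nonnegative vector is recovered with $A$, and hence with $D$. This gives (i). The $\ell_1$-solution $x$ for $Ax_0$ is $K$-sparse, so $x-x_0\in\N(D)$. This gives (ii).

Conversely, assume (i) and (ii). The matrix $D$ is reduced, since $A$ is. For a merge $z$ of $D$, the vector $z^-$ is recovered, so $\sum_iz_i>0$. By Lemmas 2.2, 4.1 and 4.3, the two problems for $D$ are equivalent for every feasible right-hand side. Let $x_0$ solve (\ref{l0}) for $A$ and some $b\in\Sigma_K$. By (ii), every solution $x$ of (\ref{l1}) satisfies $Dx=Dx_0$. It is therefore the unique $\ell_1$-solution of that system, and $\|x\|_0\le\|x_0\|_0$. \eop

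\head{Theorem 5.2} \emph{Let $A$ have rank $m$ and equivalence of order $K$. Suppose that no plane contains more than $L$ columns, where $L\ge4$, and put $d=n-\dim\N_K(A)$.}

(i) \emph{Some $d$ columns of $A$ form a matrix $A_J$ of rank $m$ such that $A_J^T$ has the RSP of order $K$.}

(ii) \emph{$d\ge2n/L$.}

(iii) \emph{If $K>m/2$, then $d\le m+1$. Thus $\N(A)$ is spanned by a tame subspace and at most one further vector, and $n\le L(m+1)/2$.}

\pf (i) Write $A=BD$ with $\N(D)=\N_K(A)$, so that $D$ has rank $d$. Lemma 2.2, applied to a generic point of the cone of $D$, gives a set $J$ of size $d$ that is irreducible for $D$. The columns of $D_J$ span the range of $D$, so $A_J$ has rank $m$. Let $x\ge0$ be $K$-sparse and supported in $J$, and let $y=\phi(Ax)$. By Lemma 3.2, $x-y\in M_K$, and in particular $Dx=Dy$. By Lemma 4.1, $y-x$ is a nonnegative combination of merges of $D$, which are merges of $A$. So $x=y$ by (\ref{ineq}). Thus $x$ is recovered with $A$, and hence with $A_J$.

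(ii) We show that the dimension of each block is at most $1-2/L$ times the size of its active set. For a simple block this follows from $1-2/L\ge1/2$. In a planar block, suppose that $r$ of the $f_s$ have supports of size one and $h$ have larger supports. The vectors $Af_s$ lie in a plane, so $r\le L$. The dimension is $r+h-2\le(1-2/L)(r+2h)$, and the active set has at least $r+2h$ elements. Summing over the blocks gives $\dim\N_K(A)\le(1-2/L)n$.

(iii) This step is the usual Radon argument. If $d\ge m+2$, there is a null vector $z\ne0$ with $\sum_iz_i=0$ supported on at most $m+2$ elements of $J$. Neither $z^+$ nor $z^-$ is recovered, so each has more than $K$ nonzero entries. Hence $m\ge2K$. \eop

Parts (i) and (ii) transfer any lower bound on the number of rows from strong equivalence to equivalence, within any class of matrices closed under deleting columns. One only has to replace $n$ by $2n/L$. The bound in (ii) is attained by direct sums of planar configurations of $L$ unit vectors each. For $L=4$ it is also attained by Example 4.5.

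\head{Remark 5.3} The weak RSP of order $K$ in [1] requires the RSP at every independent set of size at most $K$. It implies equivalence of order $K$. It also excludes extreme merges $z$ with a target, since $z^+$ and $z^-$ would both be recovered. By Lemma 3.5, $\N_K(A)$ is then spanned by nonnegative vectors with disjoint supports. These disjoint positive circuits are the only ambiguity that the weak property permits.

\subsection{Sparse signed vectors}

We now drop the constraint $x\ge0$ from (\ref{l0}), (\ref{l1}) and the definition of $\Sigma_K$. This is the setting of [5]. Assume that no column is zero and no two are proportional. A \emph{pencil} is the set of all columns in a plane that contains at least three of them.

\head{Theorem 5.4} \emph{A sparsest signed solution can be chosen continuously on $\Sigma_K$ if and only if the pencils are pairwise disjoint and every null vector with at most $2K$ nonzero entries is a sum of null vectors supported on pencils.}

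\pf The map $x\mapsto(x^+,x^-)$ identifies the sparsest solutions for $A$ with the sparsest nonnegative solutions for the reduced matrix $\tilde A=[A,-A]$. The map $\sigma(x,y)=x-y$ sends $\N_K(\tilde A)$ onto the span of the null vectors of $A$ with at most $2K$ nonzero entries.

Let $\tilde A$ be $K$-noncrossing, let $z$ be an extreme merge of $\tilde A$, and let $t\in T=T(z)$. The vector $-\tilde a_t$ is a column of $\tilde A$. If $z$ has no target, this column lies in $C(T)$. By Lemma 3.3(i) it belongs to $T$, and $z$ is a multiple of some $e_i+e_{n+i}$. If $z$ has a target, Lemma 3.4(a) puts $-\tilde a_t$ in some $H_s$, and (\ref{mod}) gives $|T|=2$. So in all cases $\sigma(z)$ is zero or is supported on a pencil. Lemma 3.2 now gives the assertion on null vectors.

A pencil gives a symmetric set of at least six rays, in which any three consecutive rays span an angle less than $\pi$. So each of its columns is in the source of an extreme merge attached to its plane. By Lemma 3.6, two pencils cannot share a column.

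Conversely, take for each pencil the planar block of all relations among its columns and their negatives. For each other column $i$, take the simple block $\R(e_i+e_{n+i})$. The sum of these blocks is tame. It is the preimage under $\sigma$ of the sum of the null spaces of the pencils, so it contains $\N_K(\tilde A)$. Theorem 4.2 applies. \eop

We use the following known bound [15, Theorem 10.11]. If $\ell_1$-minimization with an $m\times n'$ matrix recovers all $2s$-sparse vectors, then $m\ge s\ln(n'/(4s))/\ln9$.

\head{Corollary 5.5} \emph{Suppose that the signed $\ell_0$- and $\ell_1$-problems are equivalent on $\Sigma_K$, and that no plane contains more than $L$ columns. Then, with $s=\lfloor K/2\rfloor$,}
\[
m\ \ge\ \frac{s}{\ln9}\,\ln\frac{n}{4Ls}.
\]

\pf By Lemma 2.4 for $\tilde A$, the conditions of Theorem 5.4 hold. Keep one column from each pencil and all columns outside the pencils. At least $n/L$ columns remain. A nonzero null vector with at most $2K$ nonzero entries has at least three of them in one pencil. So there is no linear relation among at most $K$ kept columns and one further column. Hence every choice of signs on at most $K$ kept columns is a cell of $\tilde A$. By Lemma 2.4, all $K$-sparse vectors supported on the kept columns are recovered, and the quoted bound applies to that submatrix. \eop

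Together with Theorem 5.2, this answers question (d).

\section{Conclusions}

We have determined, at every order $K$, the nonuniqueness that a continuous choice of sparsest nonnegative solutions can tolerate. The results are as follows. (i) Such a choice exists exactly when the ambiguity space is a sum of simple and planar blocks with disjoint active sets. (ii) With normalized columns, the $\ell_1$-method solves every feasible $\ell_0$-problem exactly for the matrices obtained from the four kinds of cores by direct sums and splittings. These are also the configurations with a unique full triangulation. (iii) Equivalence of order $K$ is exact signal recovery in a dictionary from this list. Unless many columns lie in one plane, it obeys the same lower bounds on the number of measurements as strong equivalence.

The classification concerns the factor $D$ in Theorem 5.1, which carries all the nonuniqueness. The factor $B$ is subject to an ordinary recovery condition, and we do not classify the matrices that satisfy it. For $D=I$, that would amount to classifying neighborly polytopes.

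\bigskip
\noindent\textbf{References}
\begin{enumerate}
\item Zhao, Y.B.: Equivalence and strong equivalence between sparsest and least $\ell_1$-norm nonnegative solutions of linear systems and their application. arXiv:1312.4163 (2013)

\item Donoho, D.L., Tanner, J.: Sparse nonnegative solution of underdetermined linear equations by linear programming. Proc. Natl. Acad. Sci. \textbf{102}, 9446--9451 (2005)

\item Khajehnejad, M.A., Dimakis, A.G., Xu, W., Hassibi, B.: Sparse recovery of nonnegative signals with minimal expansion. IEEE Trans. Signal Process. \textbf{59}, 196--208 (2011)

\item Wang, M., Xu, W., Tang, A.: A unique ``nonnegative'' solution to an underdetermined system: from vectors to matrices. IEEE Trans. Signal Process. \textbf{59}, 1007--1016 (2011)

\item Zhao, Y.B.: RSP-based analysis for sparsest and least $\ell_1$-norm solutions to underdetermined linear systems. IEEE Trans. Signal Process. \textbf{61}, 5777--5788 (2013)

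\item Zhang, H., Yin, W., Cheng, L.: Necessary and sufficient conditions of solution uniqueness in $\ell_1$ minimization. arXiv:1209.0652 (2012)

\item Dujmovi\'c, V., Eppstein, D., Suderman, M., Wood, D.R.: Drawings of planar graphs with few slopes and segments. Comput. Geom. \textbf{38}, 194--212 (2007)

\item Reid, M.: Decomposition of toric morphisms. In: Arithmetic and Geometry, Vol.~II, Progr. Math. \textbf{36}, 395--418. Birkh\"auser, Boston (1983)

\item Batyrev, V.V.: On the classification of smooth projective toric varieties. T\^ohoku Math. J. \textbf{43}, 569--585 (1991)

\item Cottle, R.W., Veinott, A.F.: Polyhedral sets having a least element. Math. Program. \textbf{3}, 238--249 (1972)

\item De Loera, J.A., Rambau, J., Santos, F.: Triangulations: Structures for Algorithms and Applications. Springer, Berlin (2010)

\item Cox, D.A., Little, J.B., Schenck, H.K.: Toric Varieties. American Mathematical Society, Providence (2011)

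\item Fujino, O., Sato, H.: Smooth projective toric varieties whose nontrivial nef line bundles are big. arXiv:0810.4279 (2008)

\item Chen, X., Wang, H., Wang, R.: A null space analysis of the $\ell_1$-synthesis method in dictionary-based compressed sensing. Appl. Comput. Harmon. Anal. \textbf{37}, 492--515 (2014)

\item Foucart, S., Rauhut, H.: A Mathematical Introduction to Compressive Sensing. Birkh\"auser, New York (2013)
\end{enumerate}

\end{document}
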